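\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{{\mathbb R}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\ad}{{\rm ad}}
\newcommand{\tr}{{\rm tr}\,}

\title{\LARGE \bf
Parking a Car with Arbitrarily Many Identical Off-Hooked Trailers:\\ A Sharp Threshold for the Hook Length
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how the control effort needed to park a car with $n$ off-hooked trailers depends on $n$. The model is kinematic, the joint angles are unrestricted, and the effort is the $L^1$-norm of the two inputs of the car. For identical trailers with hook length $d$ and drawbar length $\ell$, we find a sharp threshold. If $d\le \ell$, the worst-case effort grows at least linearly in $n$. If $d>\ell$, any two configurations can be joined with an effort that exceeds the displacement of the car by at most a constant independent of $n$. In this case, even the car with infinitely many trailers is exactly controllable. It follows that sampled feedback can provide exponential convergence in the maximum norm, with input bound, overshoot, and rate independent of $n$, if and only if $d>\ell$. The upper bound also holds for unequal trailers with lengths in fixed compact ranges, provided that the range of the hooks lies above that of the drawbars.
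\end{abstract}

\section{INTRODUCTION}

Vehicles with trailers are a standard test case in nonholonomic control, because their dimension can be made arbitrarily large while the number of inputs remains two. If each trailer is attached to the center of the preceding axle, the model is locally equivalent to a chained form~\cite{Sor93}, and its degree of nonholonomy is known at every configuration~\cite{Jean96}. The chained form is lost already for two off-hooked trailers~\cite{VLO98}. Controllability of off-hooked models is discussed in~\cite{Alt01}, and a cascaded set-point controller for a fixed number of such trailers is proposed in~\cite{Mich12}.

In the paper~\cite{ZG24}, Zuyev and Grushkovskaya computed a nilpotent approximation of the car with two off-hooked trailers of arbitrary lengths. They steered this approximation exponentially to zero by a sampled oscillating feedback, and observed in simulations that the overshoot was larger for longer hooks. The design was extended to any degree of nonholonomy in~\cite{GZ24}. A version with practical hyperexponential convergence was recently applied to the original two-trailer model in~\cite{GHZ26}. These results concern a system of fixed dimension, and their constants depend on the inverse of a matrix of Lie brackets. They do not tell whether a given performance can be maintained as trailers are added.

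The limiting form of this question concerns an infinite train. For on-axle trailers, a limit $n\to\infty$ is described in~\cite{AK25}. In infinite dimensions, one usually expects only approximate controllability from finitely many inputs, see~\cite{BMS82,Arg16}. We know of no earlier result on exact controllability of an infinite train, or on steering with an effort independent of $n$.

This paper determines when the convergence property of~\cite{ZG24} can be made uniform in the number of identical trailers. Our main result is a construction for hooks that are longer than the drawbars. Under condition C1) below, all the angles of the original nonlinear model can be set to arbitrary values with an effort bounded independently of $n$, including $n=\infty$ (Theorem~1). The compactness obstruction of~\cite{BMS82} does not apply, since the infinite torus is itself compact. An elementary lower bound shows that nothing of this kind is possible for shorter hooks (Theorem~2). Together, these results give the threshold $d>\ell$ (Theorem~3).

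As in~\cite{ZG24}, we ignore joint limits and collisions. Our bounds concern the inputs of the car, and the velocities of distant trailers are not bounded uniformly in $n$. The feedback is obtained by an existence argument and may be discontinuous in the state.

The construction uses three known ideas: the velocity of a rear point of an off-hooked train can serve as the control~\cite{Mich12}, steady turns obey a simple off-tracking formula~\cite{BMSS94}, and towing acts on the angle of a trailer by a projective transformation~\cite{Foote98}.

\section{KINEMATIC MODEL OF A CAR WITH $n$ OFF-HOOKED TRAILERS}

The car has index $0$, and the trailers have indices $1,\dots,n$. Body $i$ has axle center $C_i$, heading $\theta_i\in\T=\R/2\pi{\mathbb Z}$, and rear hook $H_i$. With $e_i=(\cos\theta_i,\sin\theta_i)^\top$ and $\nu_i=(-\sin\theta_i,\cos\theta_i)^\top$, we have
$$
H_i=C_i-d_ie_i,\qquad C_i=H_{i-1}-\ell_ie_i,
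$$
where $d_i>0$ is the hook length and $\ell_i>0$ is the drawbar length. Rolling without slipping means that $\dot C_i=v_ie_i$ for some scalars $v_i$. Hence the velocities $w_i=\dot H_i$ satisfy
\begin{equation}\label{vel}
w_{i-1}=v_ie_i+\ell_i\dot\theta_i\nu_i,\qquad w_i=v_ie_i-d_i\dot\theta_i\nu_i .
\end{equation}
In particular, $w_{i-1}=B_iw_i$ with the invertible matrix
$$
B_i=e_ie_i^\top-\frac{\ell_i}{d_i}\nu_i\nu_i^\top .
$$
Taking $u_1=v_0$ and $u_2=\dot\theta_0$ as inputs, we obtain
\begin{equation}\label{sys}
\begin{aligned}
&\dot C_0=u_1e_0,\quad \dot\theta_0=u_2,\quad w_0=u_1e_0-d_0u_2\nu_0,\\
&\ell_i\dot\theta_i=\langle w_{i-1},\nu_i\rangle,\quad w_i=B_i^{-1}w_{i-1},\quad i=1,\dots,n.
\end{aligned}
\end{equation}
This is a system $\dot x=u_1f_1(x)+u_2f_2(x)$ with the state $x=(C_0,\theta_0,\dots,\theta_n)\in\R^2\times\T^{n+1}$. For $n=2$, it is the model of~\cite{ZG24}. No trailer affects the bodies in front of it, so~\eqref{sys} has a unique solution for every integrable control also when $n=\infty$.

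We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm with angles taken in $(-\pi,\pi]$, and $\|\cdot\|_1$ for the $L^1$-norm. The {\em effort} of a control on a finite time interval is
$$
E(u)=\int\sqrt{u_1^2+d_0^2u_2^2}\,dt=\|w_0\|_1 .
$$
Let $\rho_n(x,x')$ be the infimum of the efforts of controls steering $x$ to $x'$. This function is symmetric and satisfies the triangle inequality. Effort is invariant under reparametrization of time.

The Chow--Rashevskii theorem states that, near a point where the Lie Algebra Rank Condition holds, $\rho_n$ is finite and continuous~\cite{Jean12}. To check this condition, we use the determinant
$$
W_n=\det\bigl(f_1,f_2,\ad_{f_1}f_2,\dots,\ad_{f_1}^{n+1}f_2\bigr),
$$
where $\ad_fg=[f,g]$. It depends only on the angles. We show in the Appendix that, for all nonzero real lengths,
\begin{equation}\label{det}
|W_n(0)|=\prod_{0\le i<j\le n}|d_i+\ell_j|\;\prod_{j=1}^n|\ell_j|^{-(n+2)} .
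\end{equation}
The case $n=2$ is given in~\cite{ZG24}.

Until the end of Section~III, we assume that the hooks are long:
\begin{itemize}
\item[$C1)$] $\ell_i\in[\ell_-,\ell_+]$ and $d_i\in[d_-,d_+]$ for all $i$, where $0<\ell_-\le\ell_+<d_-\le d_+$.
\end{itemize}
All constants, including those implied by $O(\cdot)$ and by the words ``for large $n$'', depend only on these four bounds. Constants in $O_k(\cdot)$ may also depend on an integer $k$.

Since the map $u\mapsto w_m$ is invertible, we may use $w=w_m$ as the control for any $m$. Then~\eqref{sys} splits into two independent systems. The {\em front} has the state $\vartheta=(\theta_0,\dots,\theta_m)$ and the equations
\begin{equation}\label{front}
\dot\theta_i=-\langle w_i,\nu_i\rangle/d_i,\qquad w_i=B_{i+1}\cdots B_m w .
\end{equation}
The {\em block} consists of the last $k=n-m$ trailers and has the state $y=(H_m,\theta_{m+1},\dots,\theta_n)$.

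We write $ab$ for the control $a$ followed by $b$. If $b$ is defined on $[0,\tau]$, its reverse is $\bar b(t)=-b(\tau-t)$. We call a control {\em retracing} if it is obtained from zero controls by concatenations and the operations $a\mapsto ba\bar b$ with arbitrary $b$. A retracing control returns every state of a driftless system to itself.

\begin{lemma}\label{lem_block}
Consider a block of $k$ trailers in a state $y$.
\begin{itemize}
\item[a)] There are $\eta_k>0$, independent of $y$, and a retracing control $a$ with $\|a\|_1=O_k(1)$, such that every $y'$ with $|y'-y|\le\eta_k$ is reached from $y$ by a control $w$ with $\|w-a\|_1=O_k(|y'-y|)$.
\item[b)] Every $y'$ with the same position of $H_m$ is reached from $y$ by a control with $\|w\|_1=O_k(1)$.
\end{itemize}
The same holds for system~\eqref{sys} with $n=k$, with $u$ and $C_0$ in place of $w$ and $H_m$. Moreover, $\rho_k$ is continuous.
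\end{lemma}
\begin{proof}
We first check by induction that~\eqref{sys} is controllable for finite $n$ (cf.~\cite{Alt01}). For $n=0$, it is a unicycle. For $n\ge1$, the induction hypothesis allows us to steer any state to a state $(0,\dots,0,\theta_n)$.

Shifting $\theta_n$ by $\pi$ has the same effect on~\eqref{sys} as changing the sign of $\ell_n$. Thus~\eqref{det} and C1) give $W_n(0,\dots,0,\pi)\ne0$, and we may arrange that $\theta_n\ne\pi$. Now apply $u=(1,0)$. The other angles remain zero, and $\ell_n\dot\theta_n=-\sin\theta_n$, so $\theta_n\to0$. Since $W_n(0)\neq0$ and the system is invariant under translations, we can eventually make all the angles zero with $C_0$ on the first coordinate axis. Driving straight back leads to $x=0$.

An analytic controllable system satisfies the rank condition everywhere~\cite{Jean12}, so $\rho_k$ is continuous. A block is controllable too, as it is obtained from~\eqref{sys} with $n=k$ by forgetting $\theta_0$.

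We now use the orbit theorem~\cite{Sus73}. For a controllable driftless system, it says that the tangent space at $y$ is spanned by pullbacks of the control vector fields under compositions of their flows. Choose a basis of such pullbacks. Its $j$-th vector is the derivative at $s_j=0$ of the endpoint of a control $b_jg_j(s_j)\bar b_j$, where $g_j(s_j)$ equals $s_j$ times a coordinate vector on a unit time interval. Concatenate these controls. The result is retracing for $s=0$, and its endpoint is a local diffeomorphism in $s$.

The inverse function theorem gives a), with the same $a$ and uniform constants for nearby $y$ and nearby lengths. Compactness of the sets of angles and lengths makes the constants uniform. Applying a) $O_k(1)$ times gives b). The same argument applies to~\eqref{sys}.
\end{proof}

\section{CONSTRUCTION OF LOW-EFFORT MANEUVERS}

In this section, we turn the last trailer while returning all the other bodies {\em exactly} to their places. For $p=(\theta_0,\dots,\theta_{n-1})$, the cost of this task is
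$$
\delta_n(p)=\max_{\theta,\theta'\in\T}\rho_n\bigl((C_0,p,\theta),(C_0,p,\theta')\bigr).
$$
It is continuous in $p$ and does not depend on $C_0$. We will show that it is exponentially small for most $p$ with respect to the uniform probability measure, which we denote by $\mu$ on every torus.

The first estimate says that a bent front makes motions of $H_m$ cheap for the car.

\begin{lemma}\label{lem_cheap}
There is a $\lambda\in(0,1)$ with the following property. If initially $|\cos(\theta_i-\theta_{i-1})|\le2/3$ for at least $j$ even indices $i\in[2,m]$, then any control $w=w_m$ is realized with the effort $E\le\lambda^j e^{\|w\|_1}$.
\end{lemma}
\begin{proof}
Put $L_i=\|w_i\|_1$. By C1), we have $\|B_i\|=1$, and $B_i$ preserves the length only of vectors parallel to $e_i$. Hence $L_{i-1}\le L_i$. By compactness, there is also a $c_0\in(0,1)$ such that $\|B_{i-1}B_i\|\le1-c_0$ whenever $|\cos(\theta_i-\theta_{i-1})|\le3/4$.

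Let $i$ be one of the $j$ indices. Both $|\dot\theta_i|$ and $|\dot\theta_{i-1}|$ are at most $|w_i|/d_-$. So the bound $3/4$ holds until $H_i$ has traveled the distance $s_0=d_-/24$, and
$$
L_{i-2}\le L_i-c_0\min\{L_i,s_0\}.
$$
This implies $e^{L_{i-2}}-1\le\lambda(e^{L_i}-1)$ with $\lambda=\max\{1-c_0,e^{-c_0s_0}\}$, where convexity is used if $L_i\le s_0$. Thus $E=L_0\le e^{L_0}-1\le\lambda^je^{L_m}$.
\end{proof}

Let $\Phi_w$ be the diffeomorphism of $\T^{m+1}$ defined by~\eqref{front} with the control $w$, and let $J_w$ be its Jacobian determinant.

\begin{lemma}\label{lem_front}
For $m<n$, we have $|\ln J_w|\le n\|w\|_1/d_-$. There is a constant $c_1>0$ such that, if $a$ is retracing and $\|w\|_1\le n$, then
$$
|\Phi_w(\vartheta)-\vartheta|_\infty+|\ln J_w(\vartheta)|\le e^{c_1n}\|w-a\|_1
$$
for all $\vartheta$.
\end{lemma}
\begin{proof}
In~\eqref{front}, $w_i$ does not depend on $\theta_i$. Liouville's formula therefore gives
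\begin{equation}\label{liouville}
\ln J_w=\sum_{i=0}^m\frac1{d_i}\int\langle w_i,e_i\rangle\,dt,
\end{equation}
which proves the first claim.

Each of the quantities $\langle w_i,\nu_i\rangle$ and $\langle w_i,e_i\rangle$ has the form $F(\theta_i,\dots,\theta_m)w$, where $|F|\le1$ and $|\partial F/\partial\theta_j|\le2$. Let $\theta_i(t)$ and $\tilde\theta_i(t)$ be the solutions for $w$ and $a$ with the same initial state, lifted to $\R$. Put $z=\max_i2^{i-m}|\theta_i-\tilde\theta_i|$. The values of each of the above quantities along the two solutions differ by at most
\begin{equation}\label{diff}
|w-a|+2^{m-i+2}|w|z .
\end{equation}
Hence $d_-z(t)\le\|w-a\|_1+4\int_0^t|w|z\,d\tau$, and Gr\"onwall's inequality yields $z\le e^{4n/d_-}\|w-a\|_1/d_-$. The second claim now follows from~\eqref{liouville} and~\eqref{diff}, because $\Phi_a$ is the identity.
\end{proof}

The next two estimates are very crude, but sufficient for removing a doubly exponentially small error. They are proved in the Appendix.

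\begin{lemma}\label{lem_small}
For large $n$ and any $m<n$,
$$
\mu\bigl\{\vartheta\in\T^{m+1}:|W_n(\vartheta,0,\dots,0)|<e^{-n^6}\bigr\}\le4n^3e^{-n^2}.
$$
\end{lemma}

\begin{lemma}\label{lem_local}
For large $n$, if $|W_n(x)|\ge e^{-n^6}$ and $|x'-x|\le e^{-n^{10}}$, then $\rho_n(x,x')\le e^{-n}$.
\end{lemma}

Lemma~\ref{lem_cheap} alone makes a motion of $H_m$ cheap only up to a length of order $n$, since a longer motion may straighten the front. We overcome this by a cycle that acts strongly on the last trailer but almost restores the front. Such a cycle can be repeated exponentially many times.

\begin{proposition}\label{prop}
There is a $c>0$ such that, for large $n$,
$$
\mu\{p\in\T^n:\delta_n(p)>e^{-cn}\}\le e^{-cn}.
$$
\end{proposition}
\begin{proof}
Fix $\sigma\in(0,1/2)$ with $\lambda^{1/8}\le e^{-3\sigma}$, and put $R=d_+$. Choose an integer $k\ge2$ so large that
\begin{equation}\label{k}
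\frac{\pi}{\ell_+}\sqrt{(k-1)(d_-^2-\ell_+^2)}\ge\ln\Lambda_0:=\frac{8\pi R(c_1+3)}{\sigma}.
\end{equation}
Note that $\lambda$ and $c_1$ do not depend on $k$, and that $k$ does not depend on $n$. For large $n$, set $m=n-k$ and
$$
T=\Bigl\lfloor\frac{\sigma n}{8\pi R}\Bigr\rfloor,\quad \eta=e^{-(c_1+2)n},\quad N=\lfloor e^{\sigma n}\rfloor .
$$
Write $p=(\vartheta,q)$ with $q=(\theta_{m+1},\dots,\theta_{n-1})$, and place the origin at the initial position of $H_m$. We fix $q$. The controls $w_m$ constructed below depend on $q$, but not on $\vartheta$.

We call $(H_m,\theta_{m+1},\dots,\theta_{n-1})$ the {\em inner state} of the block. Its initial value and the control determine $w_{n-1}=(\omega_1,\omega_2)^\top$. Following~\cite{Foote98}, consider the linear equation
\begin{equation}\label{lin}
\dot\xi=\frac1{2\ell_n}\begin{pmatrix}\omega_1&\omega_2\\ \omega_2&-\omega_1\end{pmatrix}\xi .
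\end{equation}
For $\xi=|\xi|(\cos\frac{\theta_n}2,\sin\frac{\theta_n}2)^\top$, it is equivalent to the equation for $\theta_n$ in~\eqref{sys} together with
\begin{equation}\label{growth}
\frac{d}{dt}\ln|\xi|=\frac{v_n}{2\ell_n}.
\end{equation}
Thus a control acts on $\theta_n$ through the transition matrix $G\in SL_2(\R)$ of~\eqref{lin}. The derivative of this circle map at $\theta$ is $|G\xi(\theta)|^{-2}$, where $\xi(\theta)=(\cos\frac\theta2,\sin\frac\theta2)^\top$. The rest of the proof has four steps.

In Step~1, we construct a steady turn in which the last trailer moves much faster than $H_m$. Let $Z$ be a point at distance $R_m=R$ from $H_m$. Suppose that $|H_{i-1}-Z|=R_{i-1}>\ell_i$. Then exactly two angles $\theta_i$ satisfy $\langle H_{i-1}-Z,e_i\rangle=\ell_i$. For both of them, $C_i-Z$ is orthogonal to $e_i$, and
$$
R_i^2:=|H_i-Z|^2=R_{i-1}^2+d_i^2-\ell_i^2 .
$$
Choosing one of these angles for each $i=m+1,\dots,n-1$, we obtain an inner state $y^*$. Let $\theta^\pm$ be the two angles for $i=n$. The rigid rotation of $(y^*,\theta^\pm)$ about $Z$ with unit angular velocity satisfies the rolling constraints. We label the angles so that $v_n=\pm(R_{n-1}^2-\ell_n^2)^{1/2}$ in this motion.

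Let $r$ be the control that performs $T$ full turns. It preserves $y^*$, and $\|r\|_1=2\pi RT$. We write matrices in the basis $\xi(\theta^+)$, $\xi(\theta^-)$. The lines spanned by these vectors meet at the angle $\arccos(\ell_n/R_{n-1})\ge\arccos(\ell_+/d_+)$, so the basis is uniformly nondegenerate. By~\eqref{growth} and~\eqref{k}, the matrix of $r$ is
$$
A=(-1)^T{\rm diag}(\Lambda^T,\Lambda^{-T}),\qquad \Lambda=e^{\pi|v_n|/\ell_n}\ge\Lambda_0 .
$$
In particular, $\Lambda^T\eta\ge e^n/\Lambda_0$.

In Step~2, we construct the cycle. By Lemma~\ref{lem_block}a), there are controls $g_\pm$ that steer $(y^*,\theta^\pm)$ to $(y^*,\theta^\pm+\eta)$, and retracing controls $a_\pm$ with
$$
\|a_\pm\|_1=O_k(1),\qquad\|g_\pm-a_\pm\|_1=O_k(\eta).
$$
The matrices of $a_\pm$ equal $I$. By Gr\"onwall's inequality for the block and~\eqref{lin}, the matrices $G^\pm$ of $g_\pm$ are $I+O_k(\eta)$. Since $G^\pm$ turns the line of $\xi(\theta^\pm)$ through the angle $\eta/2$, we have $|G^+_{21}|\ge\eta/4$ and $|G^-_{12}|\ge\eta/4$ for large $n$.

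By Lemma~\ref{lem_block}b), some control $b$ with $\|b\|_1=O_k(1)$ steers the inner state $(0,q)$ to $y^*$. Define
\begin{equation}\label{cycle}
w=b\,g_+\,\bar r\,g_-\,r\,\bar b .
\end{equation}
This control restores the inner state $(0,q)$ exactly, and $\|w\|_1\le4\pi RT+O_k(1)\le\sigma n$. Its matrix $G$ is conjugate to $AG^-A^{-1}G^+$. Hence
$$
\begin{aligned}
\tr G={}&G^-_{11}G^+_{11}+G^-_{22}G^+_{22}\\
&+\Lambda^{2T}G^-_{12}G^+_{21}+\Lambda^{-2T}G^-_{21}G^+_{12},
\end{aligned}
$$
and, for large $n$,
\begin{equation}\label{trace}
|\tr G|\ge(\Lambda^T\eta)^2/16-3\ge3 .
\end{equation}

On the other hand, $w$ differs by $O_k(\eta)$ in $L^1$ from the retracing control $b\,a_+\bar r\,a_-r\,\bar b$. The same is true of the reversed controls. By Lemma~\ref{lem_front} and the choice of $\eta$, for large $n$ and all $\vartheta$,
\begin{equation}\label{drift}
|\Phi_{w'}(\vartheta)-\vartheta|_\infty+|\ln J_{w'}(\vartheta)|\le e^{-n},\quad w'\in\{w,\bar w\}.
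\end{equation}

In Step~3, we repeat the cycle to contract the last angle. The Cayley--Hamilton theorem gives $G^N+G^{-N}=(\tr G^N)I$, and $|\tr G^N|\ge2^N$ by~\eqref{trace}. Therefore the closed sets
$$
I_\pm=\{\theta\in\T:|G^{\pm N}\xi(\theta)|\ge2^{N-1}\}
$$
cover $\T$. Each is a superlevel set of a trigonometric polynomial of degree at most one, so it is connected. If one of them is empty, we discard it. Otherwise they intersect.

The image of $I_\pm$ under $G^{\pm N}$ is an arc of length at most $2\pi\cdot4^{1-N}$. Take a point $\hat\theta_\pm$ of this arc. By Lemma~\ref{lem_block}b), a control $b_\pm$ with $\|b_\pm\|_1=O_k(1)$ steers the block from $(0,q,\hat\theta_\pm)$ to $y=0$. The matrix of $b_\pm$ has norm $O_k(1)$. Consider the controls
$$
w^+=\underbrace{w\cdots w}_{N}\,b_+,\qquad w^-=\underbrace{\bar w\cdots\bar w}_{N}\,b_- .
$$
Let $x^\pm$ be the state of the train with the front $\Phi_{w^\pm}(\vartheta)$ and the block $y=0$. For every initial angle $\theta_n\in I_\pm$, the control $w^\pm$ leads to a state that differs from $x^\pm$ only in the last angle, and by at most
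\begin{equation}\label{error}
O_k(4^{-N})\le e^{-n^{10}} .
\end{equation}

In Step~4, we estimate the effort for most $\vartheta$. The number of even $i\in[2,m]$ with $|\cos(\theta_i-\theta_{i-1})|\le1/2$ has the binomial distribution with parameters $\lfloor m/2\rfloor$ and $1/3$. By Hoeffding's inequality, for large $n$ it is at least $n/8$ outside a set of measure $e^{-n/200}$.

Take $\vartheta$ outside this set. By~\eqref{drift}, at the start of each of the $N+1$ pieces of $w^\pm$, the front is within $Ne^{-n}\le e^{-n/2}$ of $\vartheta$. So Lemma~\ref{lem_cheap} applies to each piece, and the effort of $w^\pm$ is at most
\begin{equation}\label{effort}
(N+1)\lambda^{n/8}e^{\sigma n}\le2e^{-\sigma n}.
\end{equation}

Next, \eqref{drift} and Lemma~\ref{lem_front} give $|\ln J_{w^\pm}|\le Ne^{-n}+O_k(n)$ on the whole torus. By Lemma~\ref{lem_small} and a change of variables, the set of $\vartheta$ for which $|W_n(x^+)|$ or $|W_n(x^-)|$ is less than $e^{-n^6}$ has measure at most
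$$
8n^3e^{-n^2+O_k(n)}\le e^{-n}.
$$

For the remaining $\vartheta$, we combine~\eqref{error}, \eqref{effort}, and Lemma~\ref{lem_local}. Every initial state with $\theta_n\in I_\pm$ is at a $\rho_n$-distance of at most $3e^{-\sigma n}$ from $x^\pm$. The triangle inequality yields $\delta_n(\vartheta,q)\le12e^{-\sigma n}$. All estimates are uniform in $q$, so Fubini's theorem proves the claim for any positive $c<\min\{\sigma,1/200\}$.
\end{proof}

\section{DESIGN OF CONTROLS WITH UNIFORM BOUNDS}

We now apply the maneuvers of Proposition~\ref{prop} to one trailer after another. Each maneuver disturbs the trailers behind it, but this is harmless, since $\delta_n$ is a maximum over all values of the last angle.

\begin{theorem}
Assume that C1) holds. Then there is a constant $K$, depending only on $\ell_\pm$ and $d_\pm$, such that
\begin{equation}\label{main}
|C_0-C_0'|\le\rho_n(x,x')\le|C_0-C_0'|+K
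\end{equation}
for every $n\in\{1,2,\dots,\infty\}$ and all states $x$, $x'$ with car positions $C_0$, $C_0'$. In particular, the infinite train is exactly controllable by bounded measurable controls in any prescribed positive time.

Moreover, if the angles of $x'$ lie outside a $\mu$-null subset of $\T^\infty$, then $\rho_\infty(x,x')\to0$ as $x\to x'$ coordinatewise.
\end{theorem}
\begin{proof}
The left inequality follows from $|\dot C_0|=|u_1|$. For the right one, it suffices to consider $n=\infty$, because a finite train can be extended to an infinite one satisfying C1).

Choose $n_0$ so large that Proposition~\ref{prop} holds for all indices $j>n_0$ and $\sum_{j>n_0}e^{-cj}<1$. The union of the exceptional sets then has measure less than one. So there is a sequence $p=(p_0,p_1,\dots)$ with
\begin{equation}\label{good}
\delta_j(p_0,\dots,p_{j-1})\le e^{-cj}\quad\text{for all }j>n_0 .
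\end{equation}

We claim that any state with the car position $C_0'$ can be steered to $(C_0',p)$ with effort $O(1)$. First, by Lemma~\ref{lem_block}b), we make $\theta_i=p_i$ for $i\le n_0$ and return the car to $C_0'$. Then, for $j=n_0+1,n_0+2,\dots$, we make $\theta_j=p_j$ while restoring the car position and $\theta_0,\dots,\theta_{j-1}$. By~\eqref{good}, stage $j$ can be performed with an effort of at most $2e^{-cj}$. We give it a time interval of length $2^{-j}$.

The resulting control is integrable on a bounded interval. Each coordinate of the solution is continuous on the closure of this interval, and takes its target value at the ends of all sufficiently late stages. Hence it takes this value at the final time, which proves the claim.

Starting from $x$, we turn the car on the spot and drive it straight to $C_0'$, with an effort of at most $\pi d_++|C_0-C_0'|$. We then steer to $(C_0',p)$, and finally reverse a control that steers $x'$ to $(C_0',p)$. This proves~\eqref{main}. Parametrizing time proportionally to the effort makes the control bounded and gives it any prescribed duration.

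By the Borel--Cantelli lemma, the angles of almost every $x'$ satisfy the inequality in~\eqref{good} for all sufficiently large $j$. For such $x'$ and $j$, the same construction gives
$$
\rho_\infty(x,x')\le\rho_j(x,x')+2\sum_{i>j}e^{-ci},
$$
where $\rho_j$ is applied to the truncated states. The last assertion follows from the continuity of $\rho_j$.
\end{proof}

The next result shows that the assumption on the hooks cannot be dropped, even near the aligned configuration. For $\alpha\in(0,\pi/2]$, let $x^\alpha$ be the state with $C_0=0$ and all angles equal to $\alpha$. Let $S_n=\sum_{i=1}^n(d_{i-1}+\ell_i)$.

\begin{theorem}
Assume that
\begin{itemize}
\item[$C2)$] $d_i\le\ell_i$ for all $i\ge1$.
\end{itemize}
Then, for finite $n$, every control that steers $x^\alpha$ to a state with $|x|_\infty\le\kappa$ satisfies
\begin{equation}\label{lower}
E(u)\ge S_n\sin\alpha-(1+S_n)\kappa .
\end{equation}
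If $S_n\to\infty$, the infinite train cannot be steered from $x^\alpha$ to zero.
\end{theorem}
\begin{proof}
By~\eqref{vel},
$$
|w_i|^2-|w_{i-1}|^2=(d_i^2-\ell_i^2)\dot\theta_i^2\le0 .
$$
Hence $|\dot C_n|\le|w_{n-1}|\le|w_0|$. The second coordinate of $C_n$ is initially $-S_n\sin\alpha$, and its final absolute value is at most $(1+S_n)\kappa$. This gives~\eqref{lower}. For the last claim, take $\kappa=0$ and let $n\to\infty$.
\end{proof}

To state the consequence for stabilization, we use sampled solutions as in~\cite{ZG24}. Given $\varepsilon>0$ and a feedback $u^\varepsilon(t,x)$, a {\em $\pi_\varepsilon$-solution} is a solution of~\eqref{sys} on $[0,\infty)$ with the control $u(t)=u^\varepsilon(t,x(j\varepsilon))$ for $t\in[j\varepsilon,(j+1)\varepsilon)$, $j=0,1,\dots$

\begin{theorem}
Let $d_i=d>0$ and $\ell_i=\ell>0$ for all $i$, and let $\Delta>0$. The following statements are equivalent:
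\begin{itemize}
\item[i)] $d>\ell$;
\item[ii)] the infinite train is exactly controllable;
\item[iii)] there are $\varepsilon,U,M,\gamma>0$ such that, for every finite $n$, some feedback with $|u^\varepsilon|\le U$ ensures
$$
|x(t)|_\infty\le Me^{-\gamma t},\quad t\ge0,
$$
for all $\pi_\varepsilon$-solutions with $|x(0)|_\infty\le\Delta$.
\end{itemize}
If they hold, then for any $U>0$ one can choose $\varepsilon$, independent of $n$, and the feedback in iii) so that these solutions vanish for $t\ge\varepsilon$.
\end{theorem}
\begin{proof}
Let $d>\ell$. Then C1) holds, and Theorem~1 gives ii). For $|x|_\infty\le\Delta$, choose a control on $[0,\varepsilon]$ that steers $x$ to zero, has constant $|w_0|$, and satisfies
$$
E\le2\rho_n(x,0)\le E_*:=2(\sqrt2\Delta+K).
$$
Let $u^\varepsilon(\cdot,x)$ be its periodic extension, and put $u^\varepsilon=0$ for all other $x$. Note that $u^\varepsilon(t,0)=0$. We have $|u^\varepsilon|\le U$ for $\varepsilon=E_*/(U\min\{1,d\})$. The solutions in iii) vanish for $t\ge\varepsilon$ and satisfy $|x(t)|_\infty\le\max\{\pi,E_*\}$ before that time. So iii) holds with any $\gamma>0$ and $M=e^{\gamma\varepsilon}\max\{\pi,E_*\}$.

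Now let $d\le\ell$. Then $S_n=n(d+\ell)$, and Theorem~2 rules out ii). Suppose that iii) holds. Take $\alpha=\min\{\Delta,\pi/2\}$ and a time $t_*>0$ with $Me^{-\gamma t_*}\le\frac12\sin\alpha$. Applying~\eqref{lower} to the solution starting at $x^\alpha$, we obtain
$$
\max\{1,d\}\,Ut_*\ge\tfrac12\bigl(n(d+\ell)-1\bigr)\sin\alpha
$$
for all $n$, which is impossible.
\end{proof}

\section{CONCLUSIONS}

For identical trailers, exponential convergence with bounded inputs can be made uniform in the length of the train exactly when $d>\ell$. Both parameter sets simulated in~\cite{ZG24}, namely $(d,\ell)=(0.1,1)$ and $(1,1)$, lie on the other side of this threshold. With these lengths and bounded inputs, the worst-case settling time grows at least linearly in $n$ for every controller. The second set lies on the boundary: after any increase of $d$, a train of any length can be parked in a time independent of $n$.

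Two questions remain open. First, our estimates give no useful value of $K$, and its growth as $d\downarrow\ell$ is unknown. Second, the feedback of Theorem~3 is Lyapunov stable for each fixed $n$, because $\rho_n$ is continuous, but we have not proved that this stability is uniform in $n$. The last assertion of Theorem~1 gives small steering effort near almost every target of the infinite train. We do not know whether the aligned configuration is such a target.

\section*{APPENDIX}

{\em Proof of~\eqref{det}.} The vector fields do not depend on $C_0=(x_1,x_2)$, and $f_1(0)$ is the first coordinate vector. Hence $\ad_{f_1}^jf_2(0)=(-{\cal A})^jf_2(0)$, where ${\cal A}=Df_1(0)$. After deleting $x_1$, we see that $W_n(0)$ equals, up to sign, the determinant of the Kalman matrix of the linear system
$$
\dot x_2=\theta_0,\quad\dot\theta_0=u_2,\quad\ell_j\dot\theta_j+d_{j-1}\dot\theta_{j-1}=\theta_{j-1}-\theta_j .
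$$
The transfer functions from $u_2$ to $\theta_0$, $x_2$, and $\theta_j$ are
$$
\frac1s,\qquad\frac1{s^2},\qquad\frac1s\prod_{i=1}^j\frac{1-d_{i-1}s}{1+\ell_is}.
$$
For a polynomial $Q$, each component of $Q({\cal A})f_2(0)$ is the sum of the residues of $Q$ times the corresponding transfer function. Without changing the determinant, we replace the powers of ${\cal A}$ by the monic polynomials
$$
1,\quad s,\quad s^2\prod_{i=1}^{j-1}(s+1/\ell_i),\quad j=1,\dots,n,
$$
evaluated at ${\cal A}$. With the rows ordered as $\theta_0,x_2,\theta_1,\dots,\theta_n$, the matrix becomes triangular. Its diagonal entries are $1$, $1$, and
$$
-\frac{\prod_{i=0}^{j-1}(d_i+\ell_j)}{\ell_j^{\,j+1}\,\ell_1\cdots\ell_j},\quad j=1,\dots,n.
$$
Their product gives~\eqref{det}.

\medskip
{\em Bounds for the Lie brackets.} By~\eqref{sys} and C1), the components of $f_1$ and $f_2$ are trigonometric polynomials of degree at most $2$ in each angle, bounded by $e^{O(n)}$. By Bernstein's inequality, differentiation with respect to an angle multiplies the supremum norm by at most the degree in that angle. Thus the first and second derivatives of $f_1$ and $f_2$ are bounded by $e^{O(n)}$.

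By induction, $\ad_{f_1}^jf_2$ has degree at most $2(j+1)$ in each angle, and
\begin{equation}\label{brackets}
|\ad_{f_1}^jf_2|\le e^{O(n^2)},\qquad j\le n+2 .
\end{equation}
The degree of $W_n$ in each angle is at most $2+(n+2)(n+3)$, which does not exceed $2n^2$ for $n\ge7$.

\medskip
{\em Proof of Lemma~\ref{lem_small}.} We use an elementary form of Cartan's estimate. Let $Q\not\equiv0$ be a complex polynomial of degree at most $D$, let $z$ be uniformly distributed on the unit circle, and let $\beta\in(0,1)$. For a root $\zeta$ of $Q$, let $\zeta'$ be a nearest point of the circle. Except with probability at most $\beta$, we have $|z-\zeta'|\ge\beta$. In that case $|z-\zeta|\ge\beta/2$, and
$$
|1-\zeta|\le2+|z-\zeta|\le5|z-\zeta|/\beta .
$$
Hence $|Q(z)|\ge(\beta/5)^D|Q(1)|$, except with probability at most $D\beta$.

Start from $W_n(0)$, and replace the angles $\theta_0,\dots,\theta_m$ by independent uniform ones, one at a time. At each replacement, apply this estimate conditionally, with $z=e^{{\rm i}\theta_j}$, $D=4n^2$, and $\beta=e^{-n^2}$. Outside a set of measure at most $4n^3\beta$, we obtain
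$$
|W_n(\vartheta,0,\dots,0)|\ge(\beta/5)^{4n^3}|W_n(0)| .
$$
By~\eqref{det} and C1), $|W_n(0)|\ge e^{-O(n^2)}$. So the right-hand side is at least $e^{-O(n^5)}\ge e^{-n^6}$ for large $n$.

\medskip
{\em Proof of Lemma~\ref{lem_local}.} Let $P_t$ be the flow of $f_1$, and put
$$
Y(t)=(DP_t(x))^{-1}f_2(P_t(x)),\qquad h=e^{-n^7}.
$$
Then $Y^{(j)}(t)=(DP_t(x))^{-1}(\ad_{f_1}^jf_2)(P_t(x))$. For large $n$ and $0\le t\le(n+1)h$, we have $\|(DP_t)^{-1}\|\le2$. Thus $|Y^{(j)}(t)|\le e^{O(n^2)}$ for $j\le n+2$ by~\eqref{brackets}.

For $j\le n+1$, the $j$-th forward difference of $Y$ at zero with step $h$, divided by $h^j$, is a weighted average of $Y^{(j)}$ over $[0,jh]$. It therefore differs from $\ad_{f_1}^jf_2(x)$ by at most $he^{O(n^2)}$. Consider the matrix
$$
\Gamma=\bigl(f_1(x),Y(0),Y(h),\dots,Y((n+1)h)\bigr).
$$
Taking differences of its columns and using multilinearity, we get
$$
|\det\Gamma|\ge h^{(n+1)(n+2)/2}\bigl(e^{-n^6}-he^{O(n^3)}\bigr).
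$$
Since $\|\Gamma\|\le e^{O(n)}$, it follows for large $n$ that
$$
\|\Gamma^{-1}\|\le\|\Gamma\|^{n+2}/|\det\Gamma|\le e^{n^9}.
$$

For $s=(s_*,s_0,\dots,s_{n+1})$ with $|s|\le h$, define a state $\Psi(s)$ as follows. Starting from $x$, follow $f_1$ for the time $s_*$. Then, for $j=0,\dots,n+1$, follow $f_1$ for the time $jh$, $f_2$ for the time $s_j$, and $f_1$ for the time $-jh$. We have $\Psi(0)=x$ and $D\Psi(0)=\Gamma$.

The sum of the absolute values of these times is $O(n^2h)$, so the effort is at most $e^{-n}$. For the same reason, the first and second variational equations and Gr\"onwall's inequality give $\|D^2\Psi\|\le e^{O(n)}$.

Consequently, the map $s\mapsto s-\Gamma^{-1}(\Psi(s)-x')$ has a Lipschitz constant of at most $1/2$ on the ball $|s|\le e^{-2n^9}$. It moves the center by at most $e^{n^9-n^{10}}$, so it maps the ball into itself. Its fixed point satisfies $\Psi(s)=x'$, which proves the lemma.

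\end{document}
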